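# An Optimal Transport Perspective on Holistic Dimension Estimation and Second-Order Rectifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Holistic estimators of local intrinsic dimension (LID) map the diffused data to a Gaussian and read the dimension from the singular values of the Jacobian. The map depends on the whole dataset, which has made these estimators hard to analyze. We describe their behavior for the optimal transport map and for every probability distribution on $\mathbb R^D$. As the diffusion time $t$ tends to zero, the singular values split into three groups: bounded, of order $t^{-1/2}$, and strictly in between. We identify the size of each group with a local geometric invariant of the data. The middle group is empty exactly when the data have a density on countably many $C^2$ manifolds. As a consequence, every rectifiable varifold with locally bounded first variation is $C^2$-rectifiable. This removes the assumption of integer multiplicity from Menne's second-order rectifiability theorem.

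## 1 Introduction

Modern LID estimators perturb a dataset in $\mathbb R^D$ with Gaussian noise of variance $t$ and fit a generative model to the resulting density $\rho_t$. Tempczyk et al. (2025) interpret the perturbation as a Wiener process and divide the estimators into two families. *Isolated* algorithms, such as LIDL (Tempczyk et al. 2022) and FLIPD (Kamkari et al. 2024), use only the shape of $\rho_t$ near the query point. On a $k$-dimensional manifold they rely on the relation
$$\log\rho_t(x)=(k-D)\log\sqrt t+O(1).\tag{1}$$

*Holistic* algorithms, such as ID-NF and ID-DM (Horvat and Pfister 2022, 2024), use a map that transforms $\rho_t$ into a standard Gaussian. They expect its Jacobian to have $k$ singular values of order $1$ and $D-k$ of order $t^{-1/2}$.

Tempczyk et al. (2025) compute the bias of isolated algorithms on flat manifolds. They observe that a holistic algorithm reacts to data arbitrarily far from the query point, and suggest that a local analysis of it may be impossible. This leaves three questions. Does the expected pattern of singular values occur? Does it certify that the data lie on a manifold? What does the algorithm measure when there is no manifold?

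We answer all three for the optimal transport map, with no assumption on the data. The answer also connects the two families, because LIDL measures the product of the singular values. Comparing this product with its factors proves a new theorem in geometric measure theory.

**Contribution.**

1. We find the limit of the rescaled Jacobian for every data distribution (Theorem 4.1).
2. We prove that the number of singular values of order $t^{-1/2}$ is the codimension of the smallest delta-convex surfaces carrying the data. The number of bounded ones is the number of directions available for diffusion on the data (Theorem 5.3).
3. We prove that the expected pattern is equivalent to the union-of-manifolds hypothesis with $C^2$ manifolds and arbitrary densities (Theorem 5.5). It can fail on a $C^1$ curve.
4. We deduce second-order rectifiability of varifolds with real multiplicities, in every dimension and codimension (Corollary 5.6).

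## 2 Related work

**LID estimation.** For isolated algorithms on smooth manifolds, Leung, Hosseinzadeh, and Loaiza-Ganem (2025) prove consistency of FLIPD, and Seo, Jeong, and Kim (2026) obtain its bias and minimax rate. Stanczuk et al. (2024) recover normal spaces from the score. For transport-based flows, Fukumizu et al. (2026) study normal contraction of optimal transport flow matching toward an undiffused target on a smooth manifold. The preprint arXiv:2612.10081 assumes an anisotropic contraction property and tests it numerically. All these works start from a manifold.

**Optimal transport.** Zajíček (1979) and Alberti (1994) described the singular sets of convex functions. Delta-convex surfaces entered the theory of Wasserstein tangent cones through Gigli (2011), and a decomposition like that of Definition 5.1 appears in Aussedat (2025). Definition 5.2 is a second-order analogue of the decomposability bundle of Alberti and Marchese (2016).

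We borrow several tools. Proposition 3.2 is an inequality of Kolesnikov (2004), and applying it to translations is an idea of Kolesnikov (2013). Identifying a limit by a secondary optimization is standard; see Carlier, Galichon, and Santambrogio (2010). Hessians of transport potentials serve as Stein kernels in Fathi (2019). Serre (2018) tests positive tensors against transport maps, and Brendle and Eichmair (2023) use transport to prove Sobolev inequalities on submanifolds.

**Second-order rectifiability.** Allard (1972) proved that a varifold with locally bounded first variation and positive density is carried by countably many $C^1$ manifolds. After work of Schätzle (2004), Menne (2013) improved this to $C^2$ for integer multiplicities. Santilli (2021) treated real multiplicities under a uniform lower density bound and bounded mean curvature. To our knowledge, the general case has remained open.

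## 3 Holistic algorithms and the choice of flow

Let $\mu$ be any Borel probability measure on $\mathbb R^D$. Write $\phi_t$ for the density of $\mathcal N(0,tI)$, $\gamma$ for the standard Gaussian measure, and $\rho_t=\mu*\phi_t$.

Exactly one gradient of a convex function pushes $\rho_t$ to $\gamma$. We call it the *optimal transport flow* and denote it by $\zeta_t$. It is the map that a convex potential flow (Huang et al. 2021) is trained to represent. It is a smooth diffeomorphism, and its Jacobian $J_t=\nabla\zeta_t$ is symmetric, with
$$0<J_t\le t^{-1/2}I,\qquad \det J_t=\rho_t/\phi_1(\zeta_t).\tag{2}$$
These facts and the next two propositions are justified in Appendix B.

Some choice of flow is necessary, because an exact fit of the density does not determine the singular values.

**Proposition 3.1.** *Fix $t>0$, distinct points $y_1,\dots,y_n$, and matrices $M_j$ with $\det M_j=\det J_t(y_j)$. Some smooth diffeomorphism pushes $\rho_t$ to $\gamma$ and has Jacobian $M_j$ at $y_j$ for every $j$.*

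From now on, $X\sim\mu$ and $W\sim\gamma$ are independent, and
$$Y_t=X+\sqrt t\,W,\qquad Z_t=\zeta_t(Y_t)\sim\gamma.$$
The singular values of $J_t(Y_t)$ are $\sigma_1\le\dots\le\sigma_D$.

Limits of random variables are taken in probability as $t\to0$. We write $a_t\lesssim b_t$ if $a_t/b_t$ is bounded in probability as $t\to0$, and $a_t\asymp b_t$ if also $b_t\lesssim a_t$. A statement of this kind that holds on each of countably many events holds on their union.

Remote data have only a limited effect on the optimal transport flow.

**Proposition 3.2** (Kolesnikov 2004). *Let $\mu'$ be another distribution, with diffused density $\rho_t'$ and Jacobian $J_t'$. The eigenvalues $m_i>0$ of $(J_t^{-1}J_t')(Y_t)$ satisfy*
$$\mathbb E\sum_i(m_i-1-\log m_i)\le \mathrm{KL}(\rho_t\,\|\,\rho_t').\tag{3}$$

Suppose that $\mu'=p\mu+(1-p)\nu$ is obtained by adding arbitrary data $\nu$. Then the right side of (3) is at most $\log(1/p)$. Put $s=\eta^{-1}\log(1/p)$. By Markov's inequality, with probability at least $1-\eta$ the singular values $\sigma_i'$ of $J_t'(Y_t)$ satisfy
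$$e^{-1-s}\le\sigma_i'/\sigma_i\le 2(1+s)\quad\text{for all }i.$$
These bounds do not depend on $t$, $D$ or $\nu$. Hence the data in a neighborhood determine the singular values there, up to factors bounded in probability.

## 4 Optimal transport perspective on the Wiener process

Let $T=\nabla v$, with $v$ convex, push $\gamma$ to the undiffused distribution $\mu$. Many latent points may be sent to the same data point $x$. Let $\gamma_x$ be the conditional law of $Z\sim\gamma$ given $T(Z)=x$. It is carried by the closed convex set
$$F_x=\{z:x\in\partial v(z)\}.$$
Let $\Psi_x$ be the gradient of a convex function that pushes $\gamma$ to $\gamma_x$.

The next theorem, proved in Appendix C, says that the flow sends the particles leaving $x$ onto this fiber by a second optimal transport.

**Theorem 4.1.** *For every $\mu$, the map $\Psi_x$ is $1$-Lipschitz for $\mu$-almost every $x$, and*
$$Z_t\to\Psi_X(W),\qquad \sqrt t\,J_t(Y_t)\to\nabla\Psi_X(W).$$

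The limit matrix depends on the whole dataset. We will see that its rank does not.

## 5 From optimal transport to LID estimation

### 5.1 Singular values for an arbitrary distribution

We need two notions of dimension. The first measures how small a surface can contain the data.

A *delta-convex (DC) $k$-surface* is, in some orthonormal coordinates, the graph of a map $\mathbb R^k\to\mathbb R^{D-k}$ whose components are differences of Lipschitz convex functions. For $k=0$ it is a point, and for $k=D$ it is $\mathbb R^D$. Every $k$-dimensional $C^2$ submanifold is covered by countably many such surfaces.

**Definition 5.1.** For each $k$, let $E_k$ be a countable union of DC $k$-surfaces with the largest possible $\mu$-measure. The *surface dimension* of $\mu$ at $x$ is $d(x)=\min\{k:x\in E_k\}$.

The function $d$ is unique up to $\mu$-null sets, and $d\le k$ almost everywhere on every DC $k$-surface.

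The second notion measures in how many directions one can diffuse on the data. A *diffusion tensor* is a locally finite measure $\mathbf A$ with values in positive semidefinite matrices such that, for some constant $C$,
$$\int\operatorname{tr}(\nabla^2f\,d\mathbf A)\le C\operatorname{Lip}(f)\quad\text{for all convex Lipschitz }f\in C^2(\mathbb R^D).\tag{4}$$

There are two basic examples. One is the expected quadratic variation of a stopped diffusion, recorded at the positions it visits; here (4) follows from Itô's formula. The other is $\chi P\,\mathcal H^k|_M$, where $M$ is a $C^2$ submanifold, $P$ its tangent projection, $\mathcal H^k$ Hausdorff measure, and $0\le\chi\in C_c^1(M)$; here (4) follows from the divergence theorem.

Write $A$ for the density of the part of $\mathbf A$ that is absolutely continuous with respect to $\mu$. Some diffusion tensor $\mathbf A_*$ is maximal, meaning that every other one satisfies $\operatorname{range}A\subseteq\operatorname{range}A_*$ almost everywhere (Lemma D.2).

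**Definition 5.2.** The *diffusion dimension* of $\mu$ at $x$ is $r(x)=\operatorname{rank}A_*(x)$.

Both dimensions are local: conditioning $\mu$ on a set does not change them on that set. Our main result is proved in Appendix D.

**Theorem 5.3.** *For every probability measure $\mu$ on $\mathbb R^D$ we have $r\le d$ almost everywhere, and for each $i$:*

1. *On the event $\{i\le r(X)\}$, we have $\sigma_i\asymp1$.*
2. *On the event $\{r(X)<i\le d(X)\}$, we have $\sigma_i\to\infty$ and $\sqrt t\,\sigma_i\to0$.*
3. *On the event $\{i>d(X)\}$, the variable $\sqrt t\,\sigma_i$ converges to a limit in $(0,1]$.*

In particular, counting singular values recovers the surface dimension of any distribution:
$$\lim_{\varepsilon\to0}\ \limsup_{t\to0}\ \mathbb P\Big(\#\{i:\sqrt t\,\sigma_i\le\varepsilon\}\ne d(X)\Big)=0.$$

### 5.2 Reformulating the manifold hypothesis

The remaining results are proved in Appendix E. The first relates the holistic algorithm to LIDL.

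**Proposition 5.4.** *For every $\mu$,*
$$\sigma_1\cdots\sigma_D\asymp\rho_t(X)\asymp t^{-D/2}\mu\big(B(X,\sqrt t)\big).$$

Together with Theorem 5.3, this shows that the estimate $D+\log\rho_t(X)/\log\sqrt t$ suggested by (1) lies in $[r(X),d(X)]$, up to an error tending to zero. The next theorem says when this interval is a single point.

**Theorem 5.5.** *For a Borel set $E$ and an integer $0\le k\le D$, the following conditions are equivalent.*

1. *The measure $\mu|_E$ is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many $k$-dimensional $C^2$ submanifolds.*
2. *On $\{X\in E\}$, we have $\sigma_i\asymp1$ for $i\le k$ and $\sigma_i\asymp t^{-1/2}$ for $i>k$.*
3. *For $\mu$-almost every $x\in E$, we have $r(x)=d(x)=k$.*
4. *For $\mu$-almost every $x\in E$, we have $r(x)\ge k$ and $\liminf_{t\to0}t^{(D-k)/2}\rho_t(x)>0$.*

The implication from 4 to 1 produces $C^2$ manifolds from hypotheses that mention no manifold. Diffusion in $k$ directions keeps $k$ singular values bounded. The lower bound in (1) then forces all the others to have the largest order allowed by (2). By Theorem 5.3, this happens only on DC $k$-surfaces.

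To apply this, recall that a *$k$-varifold* in an open set $U\subseteq\mathbb R^D$ is a Radon measure $V$ on pairs $(x,P)$, where $x\in U$ and $P$ is an orthogonal projection of rank $k$. Its first marginal is denoted by $\|V\|$. It has *locally bounded first variation* if, for each compact $K\subset U$,
$$\Big|\int\operatorname{tr}(P\,\nabla F(x))\,dV\Big|\le C_K\sup|F|$$
for all $C^1$ vector fields $F$ supported in $K$. It is *rectifiable* if $\|V\|=\theta\mathcal H^k$ on a countably $k$-rectifiable set and $P$ projects onto the approximate tangent plane. The multiplicity $\theta$ may be any positive locally integrable function.

**Corollary 5.6.** *Let $V$ be a $k$-varifold with locally bounded first variation. Countably many $k$-dimensional $C^2$ submanifolds cover $\|V\|$-almost all of the set*
$$\Big\{x:\liminf_{s\to0}s^{-k}\|V\|(B(x,s))>0\Big\}.$$
*In particular, if $V$ is rectifiable, they cover $\|V\|$-almost all of $U$.*

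For integer multiplicities, Menne (2013) also identifies the mean curvature of $V$ with that of the covering manifolds. We make no such claim.

The same implication restricts the surfaces on which a diffusion can live.

**Corollary 5.7.** *Let $\xi$ be a continuous semimartingale in $\mathbb R^D$ with $d\langle\xi\rangle_s=a_s\,ds$ and $\operatorname{rank}a_s\ge k$. For every $k$-dimensional Lipschitz graph $\Gamma$, there is a countable union $\Gamma'$ of $k$-dimensional $C^2$ submanifolds such that $\xi$ almost surely spends zero time in $\Gamma\setminus\Gamma'$.*

### 5.3 Examples

**Union of intersecting manifolds.** Let $\mu$ be a countable mixture of distributions with densities on $C^2$ manifolds. The manifolds may have different dimensions, intersect, and accumulate, and the densities need only be integrable. Apply Theorem 5.5 to the union of the $k$-dimensional manifolds with the lower-dimensional ones removed. It follows that $\#\{i:\sigma_i\le t^{-1/4}\}$ converges to the dimension of the component from which $X$ was drawn.

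**Union of two parallel hyperplanes.** Let $\mu=\nu\otimes(p\delta_0+(1-p)\delta_L)$ on $\mathbb R^{D-1}\times\mathbb R$, where $\nu$ has a density and $L>0$. The flow acts on the two factors separately. Let $\Phi$ be the standard normal distribution function. At height $\sqrt t\,w$, the last coordinate of the flow is
$$\Phi^{-1}\big(p\Phi(w)+(1-p)\Phi(w-L/\sqrt t)\big).$$
On the first hyperplane we therefore have
$$\sqrt t\,\sigma_D\to\frac{p\,\Phi'(W_D)}{\Phi'\big(\Phi^{-1}(p\Phi(W_D))\big)}.$$
The limit depends on the mass of the second hyperplane, however far away it is. The rate $t^{-1/2}$ does not.

**Product of Cantor measures.** Let $\mu=\mu_1\otimes\dots\otimes\mu_D$, where $\mu_j(B(x,s))$ is comparable to $s^{\alpha_j}$ on the support for $s\le1$, and $0<\alpha_j<1$. Proposition 5.4, applied in each coordinate, gives singular values of orders $t^{(\alpha_j-1)/2}$. Thus all intermediate powers occur. Here $r=0$ and $d=D$, while (1) holds with $k=\sum_j\alpha_j$.

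**A $C^1$ curve.** Let $\mu$ be normalized length on the graph of $g(s)=\int_0^sB_u\,du$, $0\le s\le1$, for a typical Brownian path $B$. Such a path is almost nowhere approximately differentiable (Geman and Horowitz 1980). Hence the graph meets every $C^2$ curve in a set of zero length. By (F5) below, the same holds for every DC curve, so $d=2$.

Relation (1) holds with $k=1$, so Theorem 5.5 gives $r=0$. LIDL finds the dimension of this curve, although neither singular value has the expected order.

**A smooth manifold at a fixed time.** For regular data, the gap opens at a noise level that depends polynomially on the parameters.

**Proposition 5.8.** *Let $\mu$ have a positive $C^1$ density $\psi$ on a compact $k$-dimensional $C^2$ submanifold $M$ without boundary, where $0<k<D$. Let $\tau$ be the reach of $M$ and $\mathbf h$ its mean curvature vector. For $0<\eta<1$, put*
$$\mathcal I=\mathbb E|\nabla_M\log\psi(X)+\mathbf h(X)|^2,\quad R^2=\mathbb E|X-\mathbb EX|^2,\quad \ell=\sqrt D+\sqrt{2\log(1/\eta)}.$$
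*If $\ell\sqrt t\le\tau/4$, then with probability at least $1-3\eta$,*
$$\sigma_k\le\frac{\sqrt{D\mathcal I}}{\eta},\qquad \sigma_{k+1}\ge\frac{\eta}{15\,\ell\sqrt{tD}\,(1+R/\tau)}.$$

## 6 Conclusions

With the optimal transport flow, holistic LID estimation admits a local analysis for every data distribution. Remote data affect only constants. The two ends of the spectrum measure the diffusion dimension and the surface dimension, and these agree exactly under the $C^2$ manifold hypothesis.

Several questions remain. We have not given a geometric formula for the growth rates within the middle group. It would also be useful to know how accurately a convex potential must be trained to preserve the gap of Proposition 5.8, and how many samples this requires.

## A Additional clarifications

**Which algorithms are covered?** Our results concern the exact optimal transport flow of the population density. They do not cover the probability-flow ODE used by ID-DM, which is in general a different map.

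**Where is the Jacobian evaluated?** We evaluate it at the diffused point $Y_t$, not at $X$. Convergence and boundedness in probability survive an absolutely continuous change of measure. In the asymptotic statements, the offset $W$ of the query point may therefore have any fixed density, however concentrated near zero.

### A.1 Results used without proof

**(F1)** (Brenier 1991; McCann 1995.) For every probability measure $\nu$ on $\mathbb R^D$, there is a convex $v:\mathbb R^D\to\mathbb R$ whose gradient pushes $\gamma$ to $\nu$. The resulting coupling is the only one with cyclically monotone support. Weak limits of cyclically monotone couplings are cyclically monotone. If $\nu$ has a finite second moment, this coupling uniquely maximizes the expected inner product.

**(F2)** (Cordero-Erausquin and Figalli 2019.) If $\nu$ has a smooth positive density on $\mathbb R^D$, then $\nabla v$ is a smooth diffeomorphism of $\mathbb R^D$.

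**(F3)** (Caffarelli 2000; Chewi and Pooladian 2023.) If this density is $e^{-U}$, with $\nabla^2U\le\beta I$ and a finite second moment, then $(\nabla v)^{-1}$ is $\sqrt\beta$-Lipschitz.

**(F4)** (Zajíček 1979.) For a convex $u:\mathbb R^D\to\mathbb R$, the set $\{x:\dim\partial u(x)\ge D-k\}$ is covered by countably many DC $k$-surfaces.

**(F5)** (Alberti 1994.) On each ball, a convex function on $\mathbb R^k$ agrees with a $C^2$ function outside a set of arbitrarily small measure. Hence countably many $k$-dimensional $C^2$ submanifolds cover $\mathcal H^k$-almost all of any DC $k$-surface.

**(F6)** (Mattila 1995, Theorem 2.12.) For Radon measures $\nu,\lambda$, the ratio $\nu(B(x,s))/\lambda(B(x,s))$ has a finite limit $\lambda$-almost everywhere as $s\to0$. Moreover, $\nu\ll\lambda$ if and only if its lower limit is finite $\nu$-almost everywhere. In that case the limit is $d\nu/d\lambda$.

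We also use the following consequence of the min-max principle.

**(F7)** If $B$ is positive semidefinite and $\Pi$ is an orthogonal projection of rank $m\ge1$, then the $m$-th smallest eigenvalue of $B$ is at most $\operatorname{tr}(\Pi B)$.

## B Basic properties of the flow

By (F1) and (F2), we have $\zeta_t=(\nabla v_t)^{-1}=\nabla v_t^*$ for a smooth convex function $v_t$ with convex conjugate $v_t^*$. The determinant identity in (2) is the change of variables formula.

Differentiating the convolution gives
$$-\nabla^2\log\rho_t(y)=t^{-1}I-t^{-2}\operatorname{Cov}(X\mid Y_t=y)\le t^{-1}I.$$
For compactly supported $\mu$, the upper bound in (2) now follows from (F3). For general $\mu$, approximate weakly by compactly supported measures. By (F1) the couplings converge, and the Lipschitz inequality passes to the support of the limit.

**Lemma B.1.** *Let $F$ be a $C^1$ vector field with symmetric positive semidefinite Jacobian and $\mathbb E|F(Y_t)|^2<\infty$. Then*
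$$\mathbb E\operatorname{tr}(J_t^{-1}\nabla F)(Y_t)=\mathbb E\,Z_t\cdot F(Y_t).$$
*In particular, for every convex Lipschitz $f\in C^2$,*
$$\mathbb E\operatorname{tr}(J_t^{-1}\nabla^2f)(Y_t)\le\sqrt D\operatorname{Lip}(f).\tag{5}$$

*Proof.* The field $G=F\circ\zeta_t^{-1}$ has divergence $\operatorname{tr}(J_t^{-1}\nabla F)\circ\zeta_t^{-1}\ge0$. Take compactly supported cutoffs $\chi_n\uparrow1$ with $|\nabla\chi_n|\le1/n$. Gaussian integration by parts gives
$$\int\chi_n\operatorname{div}G\,d\gamma=\int(\chi_nz-\nabla\chi_n)\cdot G\,d\gamma.$$
Let $n\to\infty$, using monotone convergence on the left and dominated convergence on the right. For (5), take $F=\nabla f$ and use $\mathbb E|Z_t|\le\sqrt D$. ∎

*Proof of Proposition 3.2.* Assume that the relative entropy is finite, and let $\zeta_t'$ be the flow of $\rho_t'$. Since $\int e^{|\zeta_t'|^2/4}\rho_t'<\infty$, the variational formula for relative entropy gives $\mathbb E|\zeta_t'(Y_t)|^2<\infty$.

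Put $M=J_t^{-1}J_t'$, which is similar to a positive definite matrix. By (2),
$$-\log\det M=\log\frac{\rho_t}{\rho_t'}+\frac{|\zeta_t|^2-|\zeta_t'|^2}{2}\le\log\frac{\rho_t}{\rho_t'}+|\zeta_t|^2-\zeta_t\cdot\zeta_t'.$$
Therefore
$$\operatorname{tr}M-D-\log\det M\le\log\frac{\rho_t}{\rho_t'}+\big[\operatorname{tr}M-\zeta_t\cdot\zeta_t'\big]+\big[|\zeta_t|^2-D\big].$$
Both brackets have mean zero under $\rho_t$, the first by Lemma B.1. ∎

*Proof of Proposition 3.1.* Fix $z_0$ and a traceless matrix $L$, and write $u=z-z_0$. Let $\chi$ be a smooth cutoff that equals $1$ near $z_0$ and is supported in a small ball. Set
$$\Omega_{ij}=\frac{\chi}{D}\big((Lu)_iu_j-(Lu)_ju_i\big),\qquad b_i=\frac{\phi_1(z_0)}{\phi_1}\sum_j\partial_j\Omega_{ij}.$$
Since $\Omega$ is antisymmetric, $\operatorname{div}(\phi_1b)=0$, so the flow of $b$ preserves $\gamma$. Near $z_0$ we have $\sum_j\partial_j\Omega_{ij}=(Lu)_i$. The time-one map thus fixes $z_0$ and has derivative $e^L$ there.

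Such matrices generate $SL_D(\mathbb R)$. Working in disjoint balls, we obtain a $\gamma$-preserving diffeomorphism with derivative $M_jJ_t(y_j)^{-1}$ at each $\zeta_t(y_j)$. Compose it with $\zeta_t$. ∎

## C Limit of the Jacobian

We prove Theorem 4.1 in two lemmas. By (F1), the monotone coupling of $\gamma$ and $\gamma_x$ depends continuously on $\gamma_x$. We may therefore choose $\Psi_x(w)$ jointly measurable. Put $Z_*=\Psi_X(W)$. Then $Z_*\sim\gamma$ and $X=T(Z_*)$.

**Lemma C.1.** *We have $Z_t\to Z_*$ in $L^2$.*

*Proof.* Since $Y_t=\nabla v_t(Z_t)$ and $X\in\partial v(Z_*)$, convexity gives
$$v_t(Z_*)-v_t(Z_t)\ge Y_t\cdot(Z_*-Z_t),\qquad v(Z_t)-v(Z_*)\ge X\cdot(Z_t-Z_*).$$
With $g=v_t-v$, their sum reads
$$g(Z_*)-g(Z_t)\ge\Delta:=\sqrt t\,W\cdot(Z_*-Z_t).$$
Let $g_n$ be $g$ truncated to $[-n,n]$. The difference $g_n(Z_*)-g_n(Z_t)$ has mean zero, because $Z_*$ and $Z_t$ have the same law. It is bounded below by the integrable variable $\min(\Delta,0)$. Fatou's lemma gives $\mathbb E\Delta\le0$, that is,
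$$\mathbb E\,W\cdot Z_t\ge\mathbb E\,W\cdot Z_*.\tag{6}$$

The triples $(X,W,Z_t)$ have fixed marginals, so they are tight. Let $(X,W,Z)$ be a limit in law along a sequence $t\to0$. The pair $(Z,X)$ is the limit of the cyclically monotone pairs $(Z_t,Y_t)$, so $X=T(Z)$ by (F1). Also, $W$ is independent of $X$. Given $X=x$, the pair $(W,Z)$ is therefore a coupling of $\gamma$ and $\gamma_x$.

By (F1),
$$\mathbb E[W\cdot Z\mid X]\le\mathbb E[W\cdot\Psi_X(W)\mid X],$$
with equality only if $Z=\Psi_X(W)$. Inequality (6) passes to the limit by uniform integrability and forces equality. Hence $(X,W,Z_t)\to(X,W,Z_*)$ in law.

Given $\varepsilon>0$, choose a continuous $h$ with $\mathbb E\min(1,|Z_*-h(X,W)|)<\varepsilon$. By the convergence in law, the same inequality holds with $Z_t$ in place of $Z_*$ for small $t$. Thus $Z_t\to Z_*$ in probability. All these variables have law $\gamma$, so they also converge in $L^2$. ∎

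The maps $w\mapsto\zeta_t(x+\sqrt t\,w)$ are $1$-Lipschitz by (2). Passing to an almost everywhere convergent subsequence shows that $\Psi_x$ has a $1$-Lipschitz version for almost every $x$.

**Lemma C.2.** *Let $K_t(x,w)=\sqrt t\,J_t(x+\sqrt t\,w)$. Then $K_t(X,W)\to\nabla\Psi_X(W)$.*

*Proof.* Fix $h\in\mathbb R^D$ and apply Proposition 3.2 to $\rho_t'=\rho_t(\cdot+\sqrt t\,h)$. Its flow is $\zeta_t(\cdot+\sqrt t\,h)$. By joint convexity of relative entropy, $\mathrm{KL}(\rho_t\|\rho_t')\le|h|^2/2$.

If $0<K,K'\le I$ and $m_i$ are the eigenvalues of $K^{-1}K'$, then in operator norm
$$\|K'-K\|\le\min\big(1,\max_i|m_i-1|\big).$$
Moreover, $m-1-\log m\ge\frac14\min(1,(m-1)^2)$ for $m>0$. Hence, uniformly in $t$,
$$\mathbb E\|K_t(X,W+h)-K_t(X,W)\|^2\le2|h|^2.\tag{7}$$

Fix a ball $B$ and work in $L^2(\mu\otimes dw|_B)$. Let $\omega_\delta$ be a smooth mollifier in $w$, supported in a ball of radius $\delta$. By (7), the distance from $K_t$ to $K_t*\omega_\delta$ is at most $C_B\delta$.

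The matrix $K_t$ is the $w$-derivative of $\zeta_t(x+\sqrt t\,w)$. Moving this derivative onto $\omega_\delta$ and using Lemma C.1 gives $K_t*\omega_\delta\to\nabla\Psi*\omega_\delta$ for fixed $\delta$. Finally, $\nabla\Psi*\omega_\delta\to\nabla\Psi$ as $\delta\to0$. Thus $K_t\to\nabla\Psi$ in this space for every $B$, which proves the lemma. ∎

## D Counting the singular values

**Lemma D.1.** *Almost surely, $\operatorname{rank}\nabla\Psi_X(W)=\dim F_X=D-d(X)$.*

*Proof.* **Upper bound.** For $n\in\mathbb N$, the function $u_n(x)=\sup_{|z|\le n}(x\cdot z-v(z))$ is finite and convex. If $z\in F_x$ and $|z|\le n$, the supremum is attained at $z$, so $z\in\partial u_n(x)$. Consequently,
$$\{x:\dim F_x\ge D-k\}\subseteq\bigcup_n\{x:\dim\partial u_n(x)\ge D-k\}.$$
By (F4), $d\le k$ almost everywhere on this set. Since $\Psi_x$ takes values in $F_x$, we obtain
$$\operatorname{rank}\nabla\Psi_X(W)\le\dim F_X\le D-d(X).$$

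**Lower bound.** Let $S=\{(y',y''):y''=g(y')\}$ be a DC $k$-surface with $k<D$. For $1\le j\le D-k$, write $y_j''-g_j(y')$ as a difference of two Lipschitz convex functions on $\mathbb R^D$. Let $p_j,q_j$ be their convolutions with $\phi_t$, and put $n_j=p_j-q_j$.

The functions $p_j,q_j$ are smooth, convex, and Lipschitz uniformly in $t$. Also, $|n_j|\le C\sqrt t$ on $S$, and $n_j(y)-y_j''$ depends only on $y'$. Define
$$f=\sum_j\Big(\sqrt{t+n_j^2}+p_j+q_j\Big).$$
With $\theta_j=n_j/\sqrt{t+n_j^2}\in[-1,1]$, we have
$$\nabla^2f=\sum_j\left(\frac{t\,\nabla n_j\nabla n_j^{\top}}{(t+n_j^2)^{3/2}}+(1+\theta_j)\nabla^2p_j+(1-\theta_j)\nabla^2q_j\right).$$
Every term is positive semidefinite. So $f$ is convex, and it is Lipschitz uniformly in $t$.

The last $D-k$ coordinates of the vectors $\nabla n_j$ form the identity matrix, so their Gram matrix is at least $I$. Hence $\sum_j\nabla n_j\nabla n_j^\top\ge\Pi$, where $\Pi$ projects onto their span and has rank $D-k$. On $\{X\in S\}$ we have $|n_j(Y_t)|\le C\sqrt t(1+|W|)$, and therefore
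$$\nabla^2f(Y_t)\ge c\,t^{-1/2}(1+|W|)^{-3}\,\Pi.$$
By (F7), $\operatorname{tr}(\Pi J_t^{-1})\ge1/\sigma_{k+1}$. Now (5) gives
$$\mathbb E\left[\frac{\mathbf 1_{\{X\in S\}}}{(1+|W|)^3\sqrt t\,\sigma_{k+1}}\right]\le C,$$
with $C$ independent of $t$.

By Lemma C.2 and Fatou's lemma, the limit of $\sqrt t\,\sigma_{k+1}$ is positive almost surely on $\{X\in S\}$. So $\nabla\Psi_X(W)$ has rank at least $D-k$ there. Apply this to the countably many surfaces that make up each $E_k$. ∎

For the other end of the spectrum we use $f_0(y)=\sqrt{1+|y|^2}$. This function is convex and $1$-Lipschitz, and
$$\nabla^2f_0\ge(1+|y|^2)^{-3/2}I.$$
Testing (4) with $f_0$ therefore bounds the mass of $\mathbf A$ on each ball in terms of $C$.

**Lemma D.2.** *A maximal diffusion tensor exists.*

*Proof.* Choose diffusion tensors $\mathbf A_n$ for which $\int\operatorname{rank}A_n\,d\mu$ tends to its supremum. Rescale them so that (4) holds with $C=2^{-n}$. Their sum $\mathbf A_*$ is locally finite, satisfies (4), and attains the supremum.

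The range of a sum of positive semidefinite matrices is the sum of their ranges. Adding another tensor to $\mathbf A_*$ cannot increase the integral of the rank. Its range therefore lies in $\operatorname{range}A_*$ almost everywhere. ∎

Let $\Pi(x)$ now denote the projection onto $\operatorname{range}A_*(x)$.

**Lemma D.3.** *On $\{i\le r(X)\}$ we have $\sigma_i\asymp1$.*

*Proof.* Applying (5) to $f_0$ gives $\mathbb E[(1+|Y_t|^2)^{-3/2}/\sigma_1]\le\sqrt D$. Thus $\sigma_1\gtrsim1$.

For the upper bound, fix $n$ and let $u(y)=\sup_{|z|\le n}(y\cdot z-v_t(z))$. This function is convex and $n$-Lipschitz, and it equals $v_t^*$ on the open set $\{|\zeta_t|<n\}$. Its distributional Hessian is a positive semidefinite measure that equals $J_t\,dy$ on that set.

Hence $f=u*\phi_t$ is smooth, convex and $n$-Lipschitz, and
$$\nabla^2f(X)\ge\mathbb E\big[J_t(Y_t)\mathbf 1_{\{|Z_t|<n\}}\mid X\big].$$
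Apply (4) to $f$ and $\mathbf A_*$, and discard the singular part, which is positive semidefinite. This gives
$$\mathbb E\big[\operatorname{tr}(A_*(X)J_t(Y_t))\mathbf 1_{\{|Z_t|<n\}}\big]\le Cn.$$
The probability of $\{|Z_t|\ge n\}$ does not depend on $t$ and tends to zero as $n\to\infty$. So $\operatorname{tr}(A_*(X)J_t(Y_t))\lesssim1$.

Finally, $A_*\ge a\Pi$ for a positive measurable function $a$. By (F7), $\sigma_i\le\operatorname{tr}(\Pi(X)J_t(Y_t))\lesssim1$ on $\{i\le r(X)\}$. ∎

**Lemma D.4.** *On $\{i>r(X)\}$ we have $\sigma_i\to\infty$.*

*Proof.* By (5), the measures $\mathbf A_t=J_t^{-1}\rho_t\,dy$ satisfy (4) with $C=\sqrt D$. Put
$$B_t=(I+J_t(Y_t))^{-1},\qquad b_t(x)=\mathbb E[B_t\mid X=x].$$
Then $0\le b_t\le I$. Any sequence $t\to0$ has a subsequence along which $\mathbf A_t\to\mathbf A_0$ vaguely and $b_t\to b$ weak-$*$ in $L^\infty(\mu)$. The integrand in (4) is continuous and positive semidefinite, so (4) passes to vague limits. Thus $\mathbf A_0$ is a diffusion tensor.

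Let $0\le\chi\in C_c(\mathbb R^D)$. Since $\chi(Y_t)-\chi(X)\to0$ in $L^1$ and $B_t\le J_t(Y_t)^{-1}$,
$$\int\chi b\,d\mu=\lim\mathbb E[\chi(Y_t)B_t]\le\lim\int\chi\,d\mathbf A_t=\int\chi\,d\mathbf A_0.$$
Hence $0\le b\le A_0$ almost everywhere. By maximality of $\mathbf A_*$, we get $\operatorname{tr}((I-\Pi)b)=0$ almost everywhere. The original sequence was arbitrary, so
$$\mathbb E\operatorname{tr}\big((I-\Pi(X))B_t\big)\to0.$$
On $\{i>r(X)\}$, this trace is at least $1/(1+\sigma_i)$ by (F7). ∎

*Proof of Theorem 5.3.* By Lemmas C.2 and D.1, $\sqrt t\,\sigma_i$ tends to zero on $\{i\le d(X)\}$ and to a limit in $(0,1]$ on $\{i>d(X)\}$. The latter behavior excludes $\sigma_i\asymp1$, so Lemma D.3 gives $r\le d$. The remaining assertions are Lemmas D.3 and D.4. ∎

## E Equivalent formulations of the manifold hypothesis

*Proof of Proposition 5.4.* Let $m_t(x)=t^{-D/2}\mu(B(x,\sqrt t))$, with closed balls. Restricting the convolution to this ball gives
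$$\rho_t(x+\sqrt t\,w)\ge(2\pi)^{-D/2}e^{-(1+|w|)^2/2}\,m_t(x).\tag{8}$$

For the reverse bound, partition $\mathbb R^D$ into cubes $Q$ of diameter $\sqrt t$. Each cube lies in $B(x,\sqrt t)$ for every $x\in Q$, so $\int_Qm_t^{-1}d\mu\le t^{D/2}$. By Fubini's theorem, for every $w$,
$$\int\frac{\rho_t(x+\sqrt t\,w)}{m_t(x)}\,d\mu(x)\le t^{D/2}\sup_y\sum_Q\sup_{x\in Q}\phi_t(x-y)\le C_D.$$
Taking $w=0$ and $w=W$ gives $\rho_t(X)\asymp m_t(X)\asymp\rho_t(Y_t)$. Finally, $\rho_t(Y_t)=\phi_1(Z_t)\,\sigma_1\cdots\sigma_D$ by (2), and $\phi_1(Z_t)\asymp1$. ∎

*Proof of Theorem 5.5.* Conditions 2 and 3 are equivalent by Theorem 5.3. Proposition 5.4 can be written as
$$t^{(D-k)/2}\rho_t(X)\asymp\frac{\mu(B(X,\sqrt t))}{t^{k/2}}\asymp\prod_{i\le k}\sigma_i\ \prod_{i>k}\big(\sqrt t\,\sigma_i\big).\tag{9}$$

**1 implies 4.** Let $M$ be one of the submanifolds, and write $\mu|_{E\cap M}=\psi\mathcal H^k|_M$. By (F6), $\liminf_{s\to0}s^{-k}\mu(B(x,s))>0$ for $\mu$-almost every $x\in E\cap M$. Then (8) gives the bound on $\rho_t$.

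For $0\le\chi\in C_c^1(M)$, the diffusion tensor $\chi P\mathcal H^k|_M$ dominates $(\chi/\psi)P\,\mu|_{E\cap M}$. Hence $r\ge k$ almost everywhere on $E\cap M\cap\{\chi>0\}$. Countably many such sets carry $\mu|_E$.

**4 implies 3.** If $k=D$, this follows from $r\le d\le D$. Let $k<D$ and work on $\{X\in E\}$. The left side of (9) is $\gtrsim1$ by assumption. The first product on the right is $\asymp1$, because $r\ge k$. Each factor of the second product is at most $1$ by (2). It follows that $\sqrt t\,\sigma_{k+1}\gtrsim1$.

On $\{d(X)>k\}$ this variable tends to zero. Therefore $d\le k$ almost everywhere on $E$, and so $k\le r\le d\le k$.

**2 and 3 imply 1.** By 3, countably many DC $k$-surfaces carry $\mu|_E$. By 2 and (9), the ratio $s^{-k}\mu(B(X,s))$ is bounded in probability on $\{X\in E\}$. It cannot tend to infinity on an event of positive probability, so its lower limit is finite almost surely there.

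Each of the surfaces $S$ is a Lipschitz graph, so $\mathcal H^k(S\cap B(x,s))\ge cs^k$ for $x\in S$. By (F6), $\mu|_{E\cap S}\ll\mathcal H^k|_S$. Condition 1 now follows from (F5). ∎

*Proof of Corollary 5.6.* Take $0\le\chi\in C_c^1(U)$ with $\int\chi\,d\|V\|=1$, and set $\mu=\chi\|V\|$. Let $A(x)$ be the conditional mean of $P$ given $x$ under $V$. It satisfies $0\le A\le I$ and $\operatorname{tr}A=k$, so its rank is at least $k$.

For every Lipschitz $f\in C^2$,
$$\int\operatorname{tr}(A\nabla^2f)\,d\mu=\int\operatorname{tr}\big(P\,\nabla(\chi\nabla f)\big)\,dV-\int\nabla f\cdot P\nabla\chi\,dV\le C\operatorname{Lip}(f).$$
So $A\mu$ is a diffusion tensor, and $r\ge k$ almost everywhere.

Let $E$ be the part of the stated set on which $\chi>0$. By (8), condition 4 of Theorem 5.5 holds on $E$, and hence so does condition 1. Countably many choices of $\chi$ prove the first assertion. A rectifiable varifold has positive density $\|V\|$-almost everywhere, which gives the second. ∎

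*Proof of Corollary 5.7.* Let $\tau_n$ be the first time $s$ at which the sum of $s$, $|\xi_s-\xi_0|$, $\operatorname{tr}\langle\xi\rangle_s$ and the total variation of the finite-variation part reaches $n$. Define
$$\mu=\frac1{\mathbb E\tau_n}\mathbb E\int_0^{\tau_n}\delta_{\xi_s}\,ds,\qquad \mathbf A=\frac1{\mathbb E\tau_n}\mathbb E\int_0^{\tau_n}a_s\,\delta_{\xi_s}\,ds.$$
Itô's formula gives (4) with $C=2n/\mathbb E\tau_n$.

The density $A(x)$ is the conditional mean of $a_s$ given $\xi_s=x$. Since $a_s\ge0$, the kernel of $A(\xi_s)$ lies in that of $a_s$ almost everywhere. Thus $r\ge\operatorname{rank}A\ge k$.

By (F6), the ratio $\mathcal H^k(\Gamma\cap B(x,s))/\mu(B(x,s))$ has a finite limit $\mu$-almost everywhere. Hence $\liminf_{s\to0}s^{-k}\mu(B(x,s))>0$ almost everywhere on $\Gamma$. Apply (8) and Theorem 5.5 with $E=\Gamma$, and take the union of the resulting manifolds over $n$. ∎

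*Proof of Proposition 5.8.* Apply the divergence theorem on $M$ to $x\mapsto\psi(x)\zeta_t(x+\sqrt t\,w)$, and average over $w$. With (F7), this gives
$$\mathbb E\sigma_k\le\mathbb E\operatorname{tr}(P(X)J_t(Y_t))=-\mathbb E\,Z_t\cdot(\nabla_M\log\psi+\mathbf h)(X)\le\sqrt{D\mathcal I}.$$

For the second bound, let $\delta(y)=\operatorname{dist}(y,M)$. On $\{\delta<\tau\}$, the nearest-point projection $\pi$ is $C^1$. Let $P$ and $N$ be the tangent and normal projections at $\pi(y)$, and put $n(y)=y-\pi(y)$. Then $\nabla\pi=(I-S_n)^{-1}P$, where the shape operator $S_n$ has norm at most $\delta/\tau$. Hence $\nabla n$ is symmetric and
$$\nabla n\ge N-\frac{\delta}{\tau-\delta}P.$$

Take a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,\tau/4]$, vanishes beyond $\tau/2$, and satisfies $|\chi'|\le5/\tau$. Put $a=\ell\sqrt t$ and $F=\chi(\delta)\,n/\sqrt{a^2+\delta^2}$. Then $|F|\le1$, the matrix $\nabla F$ is symmetric, and $nn^\top\le\delta^2N$ gives
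$$\nabla F\ge\frac{\chi(\delta)\,a^2}{(a^2+\delta^2)^{3/2}}N-\frac5\tau I.$$
If $|W|\le\ell$, then $\delta(Y_t)\le a\le\tau/4$, and the coefficient of $N$ is at least $1/(3a)$.

Apply Lemma B.1 to $F(y)+5(y-\mathbb EX)/\tau$. Using (F7) and $\sqrt{tD}\le\tau/4$, we obtain
$$\mathbb E\frac{\mathbf 1_{\{|W|\le\ell\}}}{\sigma_{k+1}}\le3a\sqrt D\left(1+\frac{5\sqrt{R^2+tD}}{\tau}\right)\le15\,\ell\sqrt{tD}\left(1+\frac R\tau\right).$$
Gaussian concentration gives $\mathbb P(|W|>\ell)\le\eta$. Two applications of Markov's inequality finish the proof. ∎
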